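\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[linesnumbered,algoruled,lined]{algorithm2e}
\usepackage[font=small]{caption}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{xspace}
\usepackage[colorlinks,citecolor=red,urlcolor=red]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\mrb}{\textsc{MRB}\xspace}
\newcommand{\urbm}{\texttt{URBM}\xspace}
\newcommand{\lrbm}{\texttt{LRBM}\xspace}
\newcommand{\sweep}{\textsc{SweepPlan}\xspace}

\begin{document}

\title{Running Buffers for Unlabeled Tabletop Rearrangement of Uniform
Cylinders: A Short Proof of the Tight Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot that rearranges a tabletop by lifting one object at a time may have to
hold some objects in external storage, or buffers. Gao, Feng, Huang, and Yu
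proved that, for $n$ unlabeled uniform cylinders, the number of buffers that
must be in use at once is $\Theta(\sqrt n)$ in the worst case. We give a short,
self-contained proof of this result. For the upper bound, we sort the start and
goal poses into one list, shift the list cyclically, and send the $k$th start
to the $k$th goal. Fewer than $6\sqrt n$ objects ever visit a buffer, and the
plan is computed in $O(n\log n)$ time. No separator theorem, graph
decomposition, or recursion is involved. For the lower bound, we show that a
checkerboard instance needs $\lfloor\sqrt{n/2}\rfloor$ buffers at once, with or
without labels.
\end{abstract}

\section{Introduction}\label{sec:intro}
Anyone who has reordered the jars on a crowded counter has had to set a few of
them aside. A pick-and-place robot faces the same need whenever the goal poses
are covered by objects that have not moved yet. The places where objects wait
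are called \emph{buffers} \cite{han}. Because storage is limited, it matters
how many buffers are occupied at the same time. Gao, Feng, Huang, and Yu
\cite{gao} call these \emph{running buffers} and write \mrb for the least
number with which an instance can be solved.

Their tight bound \cite[Theorems 3 and 4]{gao} concerns $n$ uniform cylinders
and buffers outside the workspace. Some instances, labeled or unlabeled, have
$\mrb=\Omega(\sqrt n)$. For every unlabeled instance, a plan with $O(\sqrt n)$
running buffers can be found in polynomial time. To prove the upper bound, they
show that the graph of overlaps is planar with bounded degree, split it
recursively using the Lipton--Tarjan separator theorem \cite{lt}, order the
subproblems by their surplus of goals, and control the buffer count by
induction over the recursion tree. The resulting bound is about $109\sqrt n$.

In this paper, we prove both bounds directly, in the same model:
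\begin{itemize}
\item For every $n$, we give an instance with $n$ uniform cylinders that has
$\mrb\ge\lfloor\sqrt{n/2}\rfloor$, with or without labels
(Theorem~\ref{t:lower}). The proof examines one moment of the plan and needs no
case analysis.
\item For every unlabeled instance with $n$ uniform cylinders, we compute in
$O(n\log n)$ time a plan that buffers fewer than $6\sqrt n$ objects in total
(Theorem~\ref{t:upper}). All of them are set aside at the outset, so the number
of running buffers never has to be tracked. The proof uses one pigeonhole
argument, one sort, and one cyclic shift.
\end{itemize}
These are worst-case bounds. The NP-hardness results and the exact algorithms
of \cite{gao} are not treated here.

\textbf{Paper organization}. Sec.~\ref{sec:related} reviews earlier work and
credits the ideas that we borrow. Sec.~\ref{sec:prelim} fixes the model.
Sec.~\ref{sec:bounds} contains both proofs, and Sec.~\ref{sec:conclusions}
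concludes.

\section{Related Work}\label{sec:related}
Tabletop rearrangement with overhand grasps was studied in \cite{han} with the
total number of buffers as an objective. Earlier, Bereg and Dumitrescu
\cite{bd} considered lifting $n$ unlabeled congruent discs. They showed that
$n+O(n^{2/3})$ moves suffice and that a lattice instance needs
$n+\Omega(\sqrt n)$; see \cite[Sec.~2.1]{halperin} for an account. Their plan
begins by setting aside the discs on the boundaries of a partition of the
plane, and ours has the same form. Moving discs in lexicographic order is a
standard device \cite{coins}. Translating one arrangement relative to the other
to make a problem solvable is the subject of \cite{halperin}, where the
translation is physical. We use a translation only to define an order.

On the graph-theoretic side, unlabeled rearrangement is a case of independent
set reconfiguration by token addition and removal. De Berg, Jansen, and
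Mukherjee \cite{bjm} showed that a buffer of size $\max(\mathrm{pw},1)$
suffices in a graph of pathwidth $\mathrm{pw}$, by maintaining a changing
buffer set along a path decomposition. Unit disc graphs with bounded clique
size have bounded layered pathwidth \cite[Theorem 20]{bannister}, and deleting
a sparse residue class of layers, as in \cite[Lemma 10]{dmw}, then gives
pathwidth $O(\sqrt n)$. Together these results yield a second proof of the
$O(\sqrt n)$ bound, which is the closest to ours that we know. We keep its
sparse rows, an instance of the shifting technique \cite{hm,baker}, and its
sweep along the rows. We replace the path decomposition and the reconfiguration
theorem by two steps. First, representing starts and goals by opposite corners
of their bounding squares places each start before every goal that it blocks.
Second, a single cyclic shift balances starts against goals. The shift is the
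classical cycle lemma \cite{dm}, in the form of the gas station puzzle
\cite{lovasz}. We have not seen it used for this problem.

For the lower bound, we use a square version of the dependency grid of
\cite{gao}, whose proof also counts within pairs of adjacent columns. Stopping
when the first row or column is completed is a folklore way to bound the
pathwidth of a grid from below. None of the results cited in this section is
assumed in our proofs.

\section{Preliminaries}\label{sec:prelim}
An instance consists of $n\ge1$ \emph{start} poses and $n$ \emph{goal} poses of
uniform upright cylinders. The footprint of a pose is an open disc, and all
footprints have the same diameter. The start footprints are pairwise disjoint,
and so are the goal footprints. A start \emph{blocks} a goal if their
footprints overlap. The blocking pairs are the edges of the \emph{unlabeled
dependency graph} of \cite{gao}.

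Initially there is an object on every start. A \emph{pick-n-place} operation
lifts one object and carries it from its start to a buffer, from its start to a
goal, or from a buffer to a goal. Buffers are external, so an object in a
buffer obstructs nothing. An object may be placed on an unfilled goal provided
that every start blocking that goal is vacant. A \emph{plan} is a sequence of
such operations that fills all goals.

\begin{problem}[Running buffer minimization \cite{gao}]
Find a plan minimizing the largest number of objects that are in buffers at the
same time. The minimum is denoted by \mrb. In the unlabeled version, \urbm, any
object may go to any goal. In the labeled version, \lrbm, each object has a
prescribed goal.
\end{problem}

Running times count arithmetic operations, including the floor function, at
unit cost.

\section{Lower and Upper Bounds on \mrb}\label{sec:bounds}

\subsection{A Lower Bound for \urbm and \lrbm}
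Between operations, the number of objects in buffers equals the number of
vacant starts minus the number of filled goals. We look for a moment at which
many disjoint parts of the workspace each contribute to this difference.

\begin{theorem}\label{t:lower}
For every $n$, there is a \urbm instance with $n$ uniform cylinders and
$\mrb\ge\lfloor\sqrt{n/2}\rfloor$. The bound also holds for \lrbm under every
labeling of this instance.
\end{theorem}

\begin{proof}
A labeled plan is also an unlabeled plan, so it suffices to treat \urbm. Let
$m=\lfloor\sqrt{n/2}\rfloor$; we may assume $m\ge1$. Center a disc of diameter
$4/3$ at each $(i,j)\in\{1,\dots,2m\}^2$, and make it a start if $i+j$ is even
and a goal otherwise. Since $1<4/3<\sqrt2$, two of these discs overlap exactly
when they are neighbors in the grid. Far from the grid and from each other, add
$n-2m^2$ pairs, each consisting of a start and a goal that it blocks.

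For $1\le a\le m$, call the union of rows $2a-1$ and $2a$ a \emph{horizontal
ladder}, and the union of columns $2a-1$ and $2a$ a \emph{vertical ladder}.
Given a plan, stop just before the first operation that leaves some ladder $H$
with all its goals filled. By symmetry, let $H$ be horizontal. Each vertical
ladder $L$ shares two goals with $H$, and $H$ has only one unfilled goal, so
$L$ has a filled goal. By the choice of the moment, $L$ also has an unfilled
goal.

The perimeter of $L$ is a cycle through all its poses, on which starts and
goals alternate. Walk around it. The start after each filled goal is vacant.
Somewhere the walk also passes an unfilled goal, a start, and a filled goal in
succession, and this start is a further vacant one. Hence $L$ has more vacant
starts than filled goals. The $m$ vertical ladders partition the grid, and each
added pair has at least as many vacant starts as filled goals. Summing, at
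least $m$ objects are in buffers.
\end{proof}

\subsection{An Upper Bound for \urbm}
Scale the plane so that the footprints have diameter $1/2$. \emph{Mark} each
start by the lower left corner of its axis-parallel bounding square, and each
goal by the upper right corner of its bounding square. Write $(x_q,y_q)$ for
the mark of a pose $q$. From now on, the location of a pose means the location
of its mark. We need two geometric facts.
\begin{enumerate}
\item[(F1)] \emph{If a start $s$ blocks a goal $g$, then $x_s<x_g<x_s+1$ and
$y_s<y_g<y_s+1$.} Indeed, the two centers differ by less than $1/2$ in each
coordinate, and the marking adds $1/2$ to each difference.
\item[(F2)] \emph{A unit square contains at most nine starts.} Indeed, start
marks are at least $1/2$ apart, and the square is a union of nine squares of
diameter $\sqrt2/3<1/2$.
\end{enumerate}

Let $m=\lceil\sqrt n/3\rceil$. Cut the plane into \emph{bands}
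$bm\le y<(b+1)m$, $b\in\mathbb Z$, and call the part $(b+1)m-1\le y<(b+1)m$ of
a band its \emph{top row}. One of the $m$ possible values of
$\lfloor y_s\rfloor\bmod m$ is taken by at most $n/m$ starts $s$. After moving
the origin vertically by an integer, we may therefore assume that
\begin{equation}\label{eq:sparse}
\text{the top rows together contain at most $n/m$ starts.}
\end{equation}

The planner, \sweep, is given in Algo.~\ref{alg:sweep} and illustrated in
Fig.~\ref{fig:sweep}. It lists the poses band by band, and from left to right
within a band (Line 2). For a list $W$ of poses, let the \emph{excess} $e(W)$
be the number of starts in $W$ minus the number of goals in $W$. The list is
cut where the excess is largest (Line 3), and the two parts are exchanged
(Line 4). The objects next to the cut are then set aside (Lines 5--6), and the
goals are filled in order (Line 7).

\begin{algorithm}[ht]
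\small
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\caption{\sweep}\label{alg:sweep}
\Input{$n$ start poses and $n$ goal poses of uniform cylinders}
\Output{a rearrangement plan}
Compute the marks, and choose the origin so that \eqref{eq:sparse} holds.\;
Sort all $2n$ poses lexicographically by $(\lfloor y/m\rfloor,\,x)$, breaking
ties arbitrarily.\;
Write the list as $UV$, with $V$ nonempty and $e(U)$ as large as possible
($U$ may be empty).\;
Let $s_1,\dots,s_n$ be the starts and $g_1,\dots,g_n$ the goals, in their order
in $VU$.\;
Let $p$ be the first pose of $V$. Let $B$ consist of the starts in top rows and
the starts $s$ in the band of $p$ with $x_p-1<x_s\le x_p$.\;
Move the objects at the starts in $B$ to buffers.\;
For $k=1,\dots,n$, move the object that began at $s_k$ to $g_k$.\;
\end{algorithm}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.28]
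\foreach \b in {3,7,11} \fill[gray!30] (0,\b) rectangle (28,\b+1);
\fill[gray!30] (13,4) rectangle (14,7);
\foreach \b in {0,4,8,12} \draw[gray] (0,\b) -- (28,\b);
\draw[very thick] (0,8) -- (14,8) -- (14,4) -- (28,4);
\fill (14,5.5) circle (0.25);
\node[right] at (14,5.5) {$p$};
\node at (14,1.5) {$U$};
\node at (6.5,5.5) {$U$};
\node at (22,5.5) {$V$};
\node at (14,9.5) {$V$};
\end{tikzpicture}
\caption{Three bands with $m=4$. The bold line is the cut between $U$ and $V$.
The set $B$ consists of the starts in the shaded region.}
\label{fig:sweep}
\end{figure}

\begin{theorem}\label{t:upper}
For every \urbm instance with $n$ uniform cylinders, \sweep computes in
$O(n\log n)$ time a plan in which fewer than $6\sqrt n$ objects ever visit a
buffer. In particular, $\mrb<6\sqrt n$.
\end{theorem}

\begin{proof}
Apart from the sort, every line takes linear time. The starts of $B$ outside
the top rows lie in a $1\times(m-1)$ rectangle. By \eqref{eq:sparse} and (F2),
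\[
|B|\le \frac nm+9(m-1)<3\sqrt n+3\sqrt n=6\sqrt n .
\]
To see that the plan is feasible, we make two observations about the order in
$VU$.

\emph{The goal $g_k$ precedes the start $s_k$.} Since $e(UV)=0$ is also the
excess of the empty list, $U$ has the largest excess among all prefixes of
$UV$. If $W$ is a prefix of $V$, then $e(W)=e(UW)-e(U)\le0$. If $W$ is a prefix
of $U$, then $e(VW)=e(W)-e(U)\le0$. So every prefix of $VU$ has at least as
many goals as starts. In particular, the prefix ending at $s_k$ contains $g_k$.

\emph{A start $s\notin B$ precedes every goal $g$ that it blocks.} By (F1), $s$
precedes $g$ in $UV$. The order can be reversed in $VU$ only if $s\in U$ and
$g\in V$; suppose this is so. As $s$ is not in a top row, (F1) puts $g$ in the
band of $s$. In $UV$, the pose $p$ comes after $s$ and no later than $g$. Thus
$p$ lies in the same band and $x_s\le x_p\le x_g<x_s+1$. This means $s\in B$, a
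contradiction.

Now let $s_j$ block $g_k$. If $s_j\in B$, it was vacated in Line 6. Otherwise
$s_j$ precedes $g_k$, which precedes $s_k$. Then $j<k$, and $s_j$ was vacated
earlier in Line 7. Hence every placement is allowed, and all goals are filled.
\end{proof}

\begin{remark}[Number of moves]
The plan has fewer than $n+6\sqrt n$ operations. With buffers placed far away
in the plane, this matches the order of the $n+\Omega(\sqrt n)$ lower bound of
\cite{bd} for unlabeled congruent discs. The bound $n+O(\sqrt n)$ can also be
extracted from \cite{gao}. Given an unlabeled plan with $b$ running buffers,
number the starts and goals in the order in which they are vacated and filled.
The $k$th goal is blocked only by starts numbered at most $k+b$. One may
therefore buffer the first $b$ objects, send the $(k+b)$th object to the $k$th
goal for $k\le n-b$, and place the buffered objects last.
\end{remark}

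\begin{remark}[Other shapes]
Suppose that the unlabeled objects have congruent open footprints of diameter
$d$ and area $a$, in arbitrary orientations. Scale to $d=1/2$, enclose each
footprint in an axis-parallel square of side $1/2$, and mark the corners as
before. Then (F1) still holds. The starts marked in an axis-parallel unit
square have disjoint footprints inside a square of side $3/2$, so (F2) holds
for such squares with $\kappa=9d^2/a$ in place of nine. With
$m=\lceil\sqrt{n/\kappa}\rceil$, the same proof gives a plan that buffers fewer
than $2\sqrt{\kappa n}$ objects. This covers square footprints, for which
$\kappa=18$ and to which the planarity argument of \cite{gao} does not apply.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
For $n$ unlabeled uniform cylinders with external buffers, the worst-case \mrb
is at least $\lfloor\sqrt{n/2}\rfloor$ and less than $6\sqrt n$. The upper
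bound is simple because a sorted list already respects all dependencies, and
balancing starts against goals breaks the list in only one place.

Two questions are not settled here. We have not optimized the constants: does
the worst-case \mrb divided by $\sqrt n$ converge, and to what value? Also,
\sweep may buffer many objects on an instance that needs no buffer at all. Can
a planner of similar simplicity approximate \mrb on every unlabeled instance?

\begin{thebibliography}{99}
\bibitem{han} S.~D. Han, N.~M. Stiffler, A.~Krontiris, K.~E. Bekris, and
J.~Yu, ``Complexity results and fast methods for optimal tabletop
rearrangement with overhand grasps,'' \emph{Int. J. Robotics Research},
vol.~37, 2018.

\bibitem{gao} K.~Gao, S.~W. Feng, B.~Huang, and J.~Yu, ``Minimizing running
buffers for tabletop object rearrangement: Complexity, fast algorithms, and
applications,'' arXiv:2304.01764, 2023.

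\bibitem{lt} R.~J. Lipton and R.~E. Tarjan, ``A separator theorem for planar
graphs,'' \emph{SIAM J. Applied Mathematics}, vol.~36, pp.~177--189, 1979.

\bibitem{bd} S.~Bereg and A.~Dumitrescu, ``The lifting model for
reconfiguration,'' \emph{Discrete \& Computational Geometry}, vol.~35,
pp.~653--669, 2006.

\bibitem{halperin} D.~Halperin, M.~van Kreveld, G.~Miglioli-Levy, and
M.~Sharir, ``Space-aware reconfiguration,'' arXiv:2006.04402, 2020.

\bibitem{coins} M.~Abellanas, S.~Bereg, F.~Hurtado, A.~Garc\'ia Olaverri,
D.~Rappaport, and J.~Tejel, ``Moving coins,'' \emph{Computational Geometry},
vol.~34, pp.~35--48, 2006.

\bibitem{bjm} M.~de Berg, B.~M.~P. Jansen, and D.~Mukherjee, ``Independent set
reconfiguration thresholds of hereditary graph classes,'' arXiv:1610.03766,
2016.

\bibitem{bannister} M.~J. Bannister, W.~E. Devanny, V.~Dujmovi\'c,
D.~Eppstein, and D.~R. Wood, ``Track layouts, layered path decompositions, and
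leveled planarity,'' arXiv:1506.09145, 2015.

\bibitem{dmw} V.~Dujmovi\'c, P.~Morin, and D.~R. Wood, ``Layered separators in
minor-closed graph classes with applications,'' arXiv:1306.1595, 2013.

\bibitem{hm} D.~S. Hochbaum and W.~Maass, ``Approximation schemes for covering
and packing problems in image processing and VLSI,'' \emph{J. ACM}, vol.~32,
pp.~130--136, 1985.

\bibitem{baker} B.~S. Baker, ``Approximation algorithms for NP-complete
problems on planar graphs,'' \emph{J. ACM}, vol.~41, pp.~153--180, 1994.

\bibitem{dm} A.~Dvoretzky and T.~Motzkin, ``A problem of arrangements,''
\emph{Duke Mathematical Journal}, vol.~14, pp.~305--313, 1947.

\bibitem{lovasz} L.~Lov\'asz, \emph{Combinatorial Problems and Exercises}.
North-Holland, 1979.
\end{thebibliography}

\end{document}
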